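# Alternating Sums of Count Sketches Keep Multi-Join Cardinality Estimates Current

Claude

*Autonomous unpublished manuscript*

## Abstract

A join sketch costs time when a tuple arrives and again when an estimate is requested. For a single join, the Count sketch makes both costs constant. For multi-join queries, Heddes, Nunes, Givargis and Nicolau obtained constant-time updates through circular convolution, but each estimate reads the entire sketch, whose size is of order $\epsilon^{-2}$. We ask what it costs to keep the estimate itself up to date.

The exponent turns out to be governed by the largest number $d$ of join attributes in one relation, however many relations are joined. For every fixed acyclic query, and for every tensor network, we give an unbiased estimator that uses $\tilde O(\epsilon^{-2})$ space and is refreshed in $\tilde O(\epsilon^{-2+2/d})$ worst-case time per update. Chains and cycles of any fixed length thus take $\tilde O(1/\epsilon)$ time.

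We prove an unconditional matching lower bound for algorithms whose memory accesses do not depend on the sizes of the frequency changes. For such algorithms, any polynomial saving in inference time requires the full update time above. For tensor networks, this remains true when each operation may branch on $o(\log(1/\epsilon))$ bits of data.

## 1 Introduction

Many queries over data streams are standing queries. A monitor that raises an alarm when a join grows large, or an optimizer that revises the plan of a running query, needs a new cardinality estimate whenever the data change. The relevant cost per tuple is then that of one update together with one inference.

For the join of two relations this cost is well understood. The AMS sketch [1] modifies all of its counters on each update. The Count sketch [2] modifies one, so the inner product of two Count sketches can be corrected in constant time [3].

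Multi-join queries behave differently. Dobra et al. [4] extended the AMS sketch to them and inherited its slow updates. Heddes et al. [5] extended the Count sketch by means of circular convolution. Their updates are fast, but inference requires Fourier transforms of the whole sketch. Their later work [6] covers cyclic queries and improves the dependence on the number of joins, and it also reads the whole sketch. With all of these methods, an update followed by an inference takes time $\Omega(\epsilon^{-2})$. Whether a multi-join sketch can be fast at both stages does not appear to have been asked.

We answer this question for the class of queries treated in [5], and also for all tensor networks. Our estimator replaces convolution by an alternating sum of small joins over hashed data. In each small join, the *product* of all attribute domain sizes is at most the sketch size $m$. We show that such a join can be maintained exactly in time $O(m^{1-1/d})$.

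We then prove that this exponent is optimal in a model that contains all the sketches above. The same bound shows that the inference time in [5] is nearly optimal given its update time. We also show that a new estimator is needed: in this model, keeping the estimator of [5] current on a chain of $r$ relations costs about $m^{1-1/(r-1)}$ or more, while ours costs about $\sqrt m$.

## 2 Background

This section defines the problem and the cost model, and reviews earlier work. Table 1 collects the main symbols.

**Table 1. Notation**

| Symbol | Definition |
|---|---|
| $[n]=\{0,\dots,n-1\}$ | Domain of an attribute |
| $r,\ q$ | Numbers of relations and join attributes |
| $A_k\subseteq[q]$ | Join attributes of relation $R_k$ |
| $d=\max_k\lvert A_k\rvert$ | Arity of the query |
| $F_k(i)$ | Frequency of tuple $i$ in $R_k$ |
| $\lVert F\rVert=\prod_k\lVert F_k\rVert_2$ | Scale of the error |
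| $y,\ X$ | Cardinality and its estimate |
| $m=2^L$ | Sketch size parameter |
| $t_{\rm up},\ t_{\rm inf},\ w$ | Update cost, inference cost, word size |

### 2.1 Streaming data and queries

Columns that the query equates are treated as one attribute, so an attribute here is a "graph component" in [5]. Every attribute occurs in at least two relations, and every $A_k$ is nonempty. The cardinality of the query is
$$y=\sum_{x\in[n]^q}\ \prod_{k\in[r]}F_k(x_{A_k}).$$

We distinguish three classes of queries.

- **Simple:** any two relations share at most one attribute.
- **Acyclic:** the incidence graph of relations and attributes is a forest. These are the queries of [4, 5]. They are simple.
- **Network:** the query is simple and each attribute occurs in exactly two relations. Cycles are allowed. Every tensor network has this form once parallel attributes are merged into composite keys.

An update $(k,i,\Delta)$ adds the integer $\Delta$ to $F_k(i)$. An *$\epsilon$-tracker* supports updates and inferences. On any fixed sequence of operations, each inference must return $y\pm\epsilon\|F\|$ with probability at least $2/3$. This is the error guarantee of [4, 5, 6].

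The query is fixed throughout. Constants may depend on it, and $\tilde O$ hides powers of $\log(1/\epsilon)$ that also may. We assume $n\ge\epsilon^{-2}$ and that frequencies are polynomially bounded in $n$. In upper bounds, arithmetic on $O(\log n)$-bit words and hash evaluations have unit cost.

### 2.2 Cost model

Our lower bounds count *probes*, meaning reads and writes of memory cells. Cells have $w$ bits and $w$-bit addresses. Computation is free, as is access to the random seed and to the position of the current operation. There is no further restriction on space.

An algorithm has costs $t_{\rm up},t_{\rm inf}\ge1$ if every sequence of $u$ updates and $v$ inferences takes at most $ut_{\rm up}+vt_{\rm inf}+t_0$ probes in expectation. Here $t_0$ does not depend on the sequence.

**Definition 2.1 (Branching).** An algorithm has *branching* $\Lambda$, a positive integer, if the following holds for every $K$. Fix the seed, the past operations, and the types, relations and tuples of the next $K$ operations. As the changes $\Delta$ in these operations vary, the set of addresses they probe takes at most $\Lambda^K$ values. An algorithm with $\Lambda=1$ is *oblivious*.

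The join estimators of [3, 4, 5, 6] are oblivious. An oblivious algorithm may also buffer updates, rebuild periodically, and choose addresses from the whole history of tuples. With branching $\Lambda$, addresses may further depend on one of $\Lambda$ labels per operation. Such a label could record whether the updated frequency is zero, or its order of magnitude.

### 2.3 Multi-join with Count sketches

In [5], each relation $R_k$ keeps a vector $c_k$ of $m$ counters. A tuple is sent to the sum, modulo $m$, of the bins of its attribute values.

**Theorem 2.2 (Heddes et al.).** *For an acyclic query, the convolution sketch gives an unbiased estimate with variance at most $3^{r-1}\|F\|^2/m$. An update takes time $O(1)$ and an inference takes time $O(m\log m)$.*

*Proof.* See Section 3.3 of [5]. ∎

For a chain $R_0(a_0),R_1(a_0,a_1),\dots,R_{r-1}(a_{r-2})$, their estimate is
$$X_{\rm conv}=\sum_{j\in\mathbb Z_m^{r-1}}c_{0,j_0}\,c_{1,j_0+j_1}\cdots c_{r-2,\,j_{r-3}+j_{r-2}}\,c_{r-1,j_{r-2}}.\tag{1}$$

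The partitioned sketch of COMPASS [7] instead gives each attribute its own axis in an array of counters. Such arrays are our building blocks.

### 2.4 Other related work

Pagh and Sejer [8] recently maintained a private estimate of a two-way join after every update. For a chain of three relations, time $\tilde O(\sqrt m)$ can be obtained by applying the dynamic convolution algorithm of Reif and Tate [9] to (1). Proposition 4.3 shows that this route deteriorates on longer chains.

Exact view maintenance has a large literature, including recent algorithms [10] and conditional lower bounds [11]. The exponent $1-1/d$ occurs in [11] as a power of the database size. Our bounds depend only on the accuracy. We borrow from this area the practice of storing the derivatives of a view as further views [12].

Our alternating sum is the combination formula for sparse grids [13, 14], whose stochastic counterpart is multi-index Monte Carlo [15].

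The proof of Theorem 4.1 follows the encoding arguments of Frandsen, Hansen and Miltersen [16] and of Brody and Larsen [17]. Larsen, Nelson and Nguyen [18] prove time lower bounds for streaming in a related model, which restricts updates but not inferences. The proof of Theorem 4.2 uses ideas from cell sampling [19], Sherstov's analysis of gap Hamming distance [20], and the echelon trees of Anari et al. [21].

## 3 Method

We first explain the idea on the smallest nontrivial query, then define the general estimator and analyze it.

### 3.1 Key insight for cancelling collisions

Consider $R_0(a),R_1(a,b),R_2(b)$. Hash $a$ to $\ell_a$ bits and $b$ to $\ell_b$ bits, with random signs. The relations become a vector $u$, a matrix $C$ and a vector $v$, and $Y_{\ell_a,\ell_b}=u^\top Cv$ estimates $y$.

If $\ell_a+\ell_b\le L$, this number is easy to maintain. Store the shorter of the vectors $u^\top C$ and $Cv$. It has at most $\sqrt m$ entries, and any update can be applied to it and to $Y$ in time $O(\sqrt m)$.

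The estimate is poor, however. Tuples that differ only on $a$ collide with probability $2^{-\ell_a}$, and likewise for $b$. One of these probabilities is at least $m^{-1/2}$.

The remedy is to use prefixes of the same hash values in grids of every shape:
$$X=\sum_{\ell=0}^{L}Y_{\ell,L-\ell}-\sum_{\ell=0}^{L-1}Y_{\ell,L-1-\ell}.$$
Matching tuples are counted $(L+1)-L=1$ times. Now take tuples that differ only on $a$, and whose hashes first differ at bit $\tau\le L$. They collide in exactly $\tau$ grids of each sum, so they cancel. In general, a false match survives only with probability $O(L/m)$.

### 3.2 General formulation

**Initialization.** For each attribute $a$, connect the relations containing it by a path $E_a$. Let $E$ be the disjoint union of these edge sets, and call its elements *joins*. Draw the following functions independently:

- for each join $e$, a 4-wise independent sign function $s_e:[n]\to\{-1,+1\}$;
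- for each attribute $a$, a 2-wise independent bin function $h_a:[n]\to\{0,1\}^L$, where $L\ge q$.

As in [4, 5], a tuple $i$ of $R_k$ has sign
$$S_k(i)=\prod_{a\in A_k}\ \prod_{e\in E_a:\,k\in e}s_e(i_a).$$

**Sketching.** A *grid* is a vector $\ell$ of $q$ nonnegative integers whose sum $|\ell|$ satisfies $L-q<|\ell|\le L$. There are $O(L^{q-1})$ grids. In grid $\ell$, attribute $a$ has the index $j_a\in\{0,1\}^{\ell_a}$, and relation $R_k$ has the array
$$C_k^\ell(j_{A_k})=\sum_i S_k(i)F_k(i)\prod_{a\in A_k}\mathbf 1\big(j_a\text{ is a prefix of }h_a(i_a)\big).$$
An update changes one entry of one array in each grid.

**Inference.** The estimate is
$$X=\sum_{t=0}^{q-1}(-1)^t\binom{q-1}{t}\sum_{|\ell|=L-t}Y_\ell,\qquad Y_\ell=\sum_j\prod_{k\in[r]}C_k^\ell(j_{A_k}).\tag{2}$$
Each $Y_\ell$ has at most $m$ terms, so $X$ can be computed on demand in time $O(mL^{q-1})$. To keep $X$ current, we store a constant number of partial sums, or *views*, in each grid. They generalize $u^\top C$ and are specified in Appendix B. An inference then reads one stored number.

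**Algorithm 1. Processing an update $(k,i,\Delta)$**

```
for each grid ℓ:
    j ← (first ℓ_a bits of h_a(i_a)) for a in A_k
    add S_k(i)·Δ to C_k^ℓ(j)
    correct the views of grid ℓ that involve R_k
    recompute Y_ℓ from the views
recompute X by (2)
```

### 3.3 Analysis

We show that the estimate is accurate, and then that it can be kept current.

**Theorem 3.1.** *For every query, the estimate (2) satisfies*
$$\mathbb E[X]=y,\qquad \operatorname{Var}(X)\le\frac{3^{|E|}\,(4L+4)^{q-1}}{m}\,\|F\|^2 .$$

*Proof.* See Appendix A. ∎

**Theorem 3.2.** *For an acyclic query or a network of arity $d$, an oblivious algorithm maintains $X$ in space $O(mL^{q-1})$ and worst-case time $O(m^{1-1/d}L^{q-1})$ per update.*

*Proof.* See Appendix B. ∎

**Corollary 3.3.** *Every acyclic query and every network of arity $d$ has an oblivious $\epsilon$-tracker with space $\tilde O(\epsilon^{-2})$, update time $\tilde O(\epsilon^{-2+2/d})$ and constant inference time. For an arbitrary query of arity $d$, the same holds with update time $\tilde O(\epsilon^{-2+1/d})$.*

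*Proof.* By Chebyshev's inequality, $m=O(\epsilon^{-2}\log^{q-1}(1/\epsilon))$ suffices. For an arbitrary query, replace each attribute $a$ by one copy for each join in $E_a$, and merge parallel attributes. This preserves $y$ and $\|F\|$. Since each $E_a$ is a path, the result is a network of arity at most $2d$. ∎

Maintaining the median of $O(\log(1/\delta))$ copies reduces the failure probability to $\delta$. Table 2 compares the methods.

**Table 2. Costs for a fixed query, omitting logarithmic factors**

| Method | Space | Update | Inference |
|---|---|---|---|
| AMS [4], refreshed on each update | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $1$ |
| Convolution [5, 6] | $\epsilon^{-2}$ | $1$ | $\epsilon^{-2}$ |
| This work: chains and cycles | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $1$ |
| This work: acyclic queries and networks | $\epsilon^{-2}$ | $\epsilon^{-2+2/d}$ | $1$ |
| This work: all queries | $\epsilon^{-2}$ | $\epsilon^{-2+1/d}$ | $1$ |

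## 4 Lower bounds

One might hope to interpolate between the rows of Table 2, paying a little more per update for a somewhat faster inference. The next theorem rules this out. Both theorems in this section hold even if all frequencies stay nonnegative.

**Theorem 4.1.** *For every simple query of arity $d$, every oblivious $\epsilon$-tracker satisfies*
$$\epsilon^{-2/d}\,t_{\rm up}+t_{\rm inf}=\Omega(\epsilon^{-2}/w).$$

*Proof.* See Appendix C.1. ∎

This determines the whole trade-off for acyclic queries and networks. Let $\alpha,\beta\ge0$, and ignore logarithmic and word-size factors. An oblivious tracker with $t_{\rm up}=\epsilon^{-\alpha}$ and $t_{\rm inf}=\epsilon^{-\beta}$ exists if and only if
$$\alpha\ge2-2/d\quad\text{or}\quad\beta\ge2 .$$
Corollary 3.3 attains the first case. The second is attained by [5, 6], or by evaluating (2) on demand.

The hard input for Theorem 4.1 would be easy for an algorithm that tests frequencies for zero. For networks, a different argument shows that tests of this kind cannot improve the exponent.

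**Theorem 4.2.** *For every network of arity $d\ge2$ there is a constant $c=c(d)$ such that every $\epsilon$-tracker with branching $\Lambda$ satisfies*
$$\epsilon^{-2/d}\,t_{\rm up}+t_{\rm inf}=\Omega\big(\epsilon^{-2}/(w\Lambda^{c})\big).$$

*Proof.* See Appendix C.2. ∎

In particular, the trade-off is unchanged when $\log\Lambda=o(\log(1/\epsilon))$. Finally, the convolution estimate cannot reach the optimal exponent on a chain of four or more relations.

**Proposition 4.3.** *Fix hash functions for the sketch of [5] on a chain of $r\ge3$ relations, with surjective bin functions. Every oblivious algorithm whose inferences return $X_{\rm conv}$ satisfies*
$$m^{1/(r-1)}\,t_{\rm up}+t_{\rm inf}=\Omega(m/w).$$

*Proof.* See Appendix C.1. ∎

## 5 Conclusion

A multi-join estimate can be kept current in time polynomially smaller than the sketch, with an exponent that does not grow with the number of relations. For acyclic queries and networks, the time $\epsilon^{-2+2/d}$ is optimal among oblivious algorithms, up to logarithmic and word-size factors.

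The results are asymptotic, and we have run no experiments. The constants and logarithmic factors grow exponentially with the size of the query. The lower bounds do not cover unrestricted branching. For cyclic queries that are not networks, the optimal exponent remains open.

## A Mean and variance

*Proof of Theorem 3.1.* Let $i=(i^0,\dots,i^{r-1})$ range over choices of one tuple per relation. Put
$$F(i)=\prod_kF_k(i^k),\qquad \sigma(i)=\prod_kS_k(i^k)=\prod_a\prod_{e=\{u,v\}\in E_a}s_e(i^u_a)\,s_e(i^v_a).$$
Let $B(i)$ be the set of attributes on which the chosen tuples disagree. Let $\tau_a\in\{1,\dots,L\}$ be the first bit at which the hashes $h_a(i^k_a)$ are not all equal, and set $\tau_a=L+1$ if there is none.

The choice $i$ contributes $F(i)\sigma(i)$ to $Y_\ell$ exactly when $\ell_a<\tau_a$ for all $a$. Hence $X=\sum_iF(i)\sigma(i)\omega(i)$, where
$$\omega(i)=[z^L]\ (1-z)^{q-1}\prod_a\frac{1-z^{\tau_a}}{1-z}=\sum_{S\subseteq B(i)}(-1)^{|S|}\,\mathbf 1\Big(\sum_{a\in S}\tau_a\le L\Big).$$
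Here $[z^L]$ extracts a coefficient. The last equality uses $\tau_a=L+1$ for $a\notin B(i)$.

If $B(i)=\emptyset$, then $\sigma(i)=\omega(i)=1$, and these terms sum to $y$. Otherwise some join has different values at its two ends, so $\mathbb E[\sigma(i)]=0$. Signs and bins are independent, which gives $\mathbb E[X]=y$.

For the variance, suppose $B(i)\ne\emptyset$. Then $|\omega(i)|\le2^{q-1}$, and $\omega(i)=0$ unless $\sum_{a\in B(i)}\tau_a>L$. For $a\in B(i)$, the variables $\tau_a$ are independent and satisfy $\Pr(\tau_a>t)\le2^{-t}$. Each is therefore dominated by the waiting time for a head in fair coin flips. So $\Pr(\omega(i)\neq0)$ is at most the probability of fewer than $q$ heads in $L$ flips, which is at most $(L+1)^{q-1}/m$.

Since $\mathbb E[\sigma(i)\sigma(i')]\ge0$ for all $i,i'$, it follows that
$$\operatorname{Var}(X)\le\frac{(4L+4)^{q-1}}m\sum_{i,i'}|F(i)|\,|F(i')|\ \mathbb E[\sigma(i)\sigma(i')].$$

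The last expectation is a product over joins. By 4-wise independence, each factor is at most the sum of three indicators, one for each way of splitting its four arguments into two equal pairs. Expanding gives $3^{|E|}$ sums.

Regard $|F_k|$ as an array with one index per incident join, equal to zero unless the indices belonging to the same attribute agree. This preserves its norm. Each of the $3^{|E|}$ sums is then a contraction of $2r$ arrays, in which every index occurs in exactly two different arrays. By Cauchy–Schwarz, contracting two arrays along all their common indices gives an array whose norm is at most the product of their norms. Repeating this bounds each sum by $\|F\|^2$. ∎

## B Update time

Fix a grid $\ell$ and drop it from the notation for arrays. Write $W=|\ell|\le L$, and $\ell(S)=\sum_{a\in S}\ell_a$ for a set $S$ of attributes. It suffices to maintain $Y$ in time $O(2^{W-W/d})$. Every view below has at most $2^W$ entries. The addresses accessed depend only on the relation and the hashed tuple, so the algorithm is oblivious.

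Call a set of attributes *independent* if no relation contains two of them.

**Lemma B.1.** *If $M$ is independent, then $Y$ can be maintained in time $O(2^{W-\ell(M)})$.*

*Proof.* For each $a\in M$, store the view
$$V_a=\sum_{j_a}\ \prod_{k:\,a\in A_k}C_k .$$
It is indexed by attributes outside $M$. An update affects at most one view $V_a$. It fixes $j_a$, so it alters at most one term in each entry of $V_a$. Afterwards we recompute $Y$. It is the sum, over all indices outside $M$, of the product of the views and of the arrays not used in any view. Both steps take time $O(2^{W-\ell(M)})$. ∎

*Proof of Theorem 3.2 for acyclic queries.* Root each tree of the incidence forest at a relation, and colour the attributes from the top down. When a relation is reached, at most one of its attributes is already coloured. Thus $d$ colours suffice to give distinct colours within every relation. Each colour class is independent, and one of them has $\ell(M)\ge W/d$. Apply Lemma B.1. ∎

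*Proof of Theorem 3.2 for networks.* Regard the network as a simple graph of maximum degree $d$. Its vertices are relations, and its edges are attributes with weights $\ell_a$. Independent sets of attributes are matchings. By Lemma B.1, we may assume that
$$\text{every matching has weight less than }W/d.\tag{3}$$
In particular, $d\ge2$.

We use two classical theorems [22]. The edges of a simple graph of maximum degree $d$ can be partitioned into $d+1$ matchings (Vizing). If the graph is bipartite, $d$ matchings suffice (König).

*Blocks.* Colour the edges properly with colours $0,\dots,d$. If $d=2$, the components are paths and cycles, and we use colour $0$ at most once in each. Now give each edge of colour $0$ a colour in $\{1,\dots,d\}$ that is absent at one of its endpoints.

Each new colour class is a union of two matchings, and every recoloured edge has an endpoint of degree one in its class. The components of a class are therefore paths with at most three edges, or at most two edges if $d=2$.

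Choose a class of weight at least $W/d$. Call the vertex sets of its components *blocks*, including isolated vertices. Each block has at most $d+1$ vertices. The edges between different blocks have total weight at most $W-W/d$.

*Views.* For a vertex set $U$, let $\partial U$ be the set of edges leaving it. Let $V_U$ be the array indexed by $\partial U$ that results from summing $\prod_{k\in U}C_k$ over the indices of all edges inside $U$. Store $V_U$ for every subset $U$ of a block that induces a connected subgraph. From the views of the blocks, $Y$ can be recomputed in time $O(2^{W-W/d})$.

*Updates.* Suppose one entry of $C_k$ changes by $\Delta'$, and let $V_U$ be a stored view with $k\in U$. Every edge inside $U$ either meets $k$ or lies in a component of $U\setminus\{k\}$. The change in $V_U$ is therefore $\Delta'$ times the product of the views of those components, with the indices in $A_k$ fixed. Those views are stored and are unaffected by the update. The cost is $O(2^{\ell(\partial U\setminus A_k)})$, and it remains to bound this exponent.

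- If $U=\{k\}$, the exponent is zero.
- If $U$ is a block, it is at most $W-W/d$.
- Otherwise $2\le|U|\le d$. The edges of $\partial U\setminus A_k$ form a bipartite graph between $U\setminus\{k\}$ and the complement of $U$. A vertex on the first side has degree at most $d-1$, because it has a neighbour in $U$. A vertex on the second side has degree at most $|U|-1\le d-1$. By König's theorem these edges split into $d-1$ matchings. By (3), their weight is at most $(d-1)W/d$. ∎

## C Probe complexity

Each proof loads a random table by a fixed number of updates and then runs many *rounds*. A round consists of $K$ updates with prescribed relations and tuples, one inference, and $K$ updates that undo the first $K$. Put
$$t_*=2Kt_{\rm up}+t_{\rm inf}.$$
With enough rounds, the initialization and loading costs are absorbed. Some fixed round then makes at most $2t_*$ probes in expectation, and we call it the *cheap round*.

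### C.1 Oblivious algorithms

**Lemma C.1.** *Suppose any $b\in\{0,1\}^D$ can be loaded into an oblivious algorithm. Suppose also that for each target $p\in[D]$ there are changes for the round, independent of $b$, such that rounding the output gives $b_p$ with probability at least $2/3$, after any fixed earlier rounds. Then $t_*=\Omega(D/w)$.*

*Proof.* Take $b$ uniform, and use target $0$ in every round. Let $Z$ be the set of cells probed by the first $K+1$ operations of the cheap round. Let $\mathcal C$ list their addresses and their contents at the start of that round. The entropy of $\mathcal C$ is at most
$$(2w+1)\,\mathbb E|Z|+1=O(wt_*).$$

By obliviousness, $Z$ would be the same for any other target in this round. So $\mathcal C$ and the seed determine the output for every target, and predict each $b_p$ with probability at least $2/3$. The bits of $b$ are independent of each other and of the seed. Fano's inequality now shows that $\mathcal C$ has entropy at least $(1-H_2(1/3))D$, where $H_2$ is the binary entropy. ∎

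*Proof of Theorem 4.1.* Let $|A_0|=d$ and $N=\lfloor(3\epsilon)^{-2/d}\rfloor$. Load $F_0(x)=b_x$ for $x\in[N]^{A_0}$, so that $D=N^d$. Write $\bar x$ for the extension of $x$ by zeros to all attributes.

For $k\ne0$, the tuple $\bar x_{A_k}$ takes at most $N$ values as $x$ varies, because the query is simple. A round updates all these tuples, so $K\le rN$. For target $x$, use change $1$ on each $\bar x_{A_k}$ and change $0$ on the others.

Every attribute occurs in a relation other than $R_0$, so $y=b_x$. Also $\epsilon\|F\|\le\epsilon N^{d/2}\le1/3$. Lemma C.1 applies. ∎

*Proof of Proposition 4.3.* By surjectivity, any counter can be changed by any integer through a prescribed tuple. Load $c_0=b\in\{0,1\}^m$. If $c_k$ is the unit vector at position $p_k$ for each $k\ge1$, then (1) equals the entry of $b$ at
$$p_1-p_2+p_3-\cdots\pmod m.$$
Let $N=\lceil m^{1/(r-1)}\rceil$, and let $p_k$ range over $(-N)^{k-1}[N]$ modulo $m$. Expansion in base $N$ shows that every entry of $b$ can be reached. Apply Lemma C.1 with $D=m$ and $K\le rN$. ∎

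### C.2 Algorithms that branch

The probed cells may now depend on the changes. We show that one set of cells must still serve a rich family of inputs, and that the answers on this family reveal much of the table.

**Lemma C.2.** *Let $v_1,\dots,v_s\in\mathbb R^D$ have norm at most $\eta$, and let each be at distance at least $\rho>0$ from the span of the preceding ones. For any reals $f_t$ and any positive integer $H$, the fraction of $T\in[H]^D$ satisfying*
$$\sum_t(\langle T,v_t\rangle-f_t)^2\le D\eta^2$$
*is at most $36^D(\eta/(\rho H))^s$.*

*Proof.* Let $P$ project onto the orthogonal complement of the $v_t$, and define
$$\varphi(z)=\eta^{-2}\sum_t(\langle z,v_t\rangle-f_t)^2+H^{-2}\|Pz\|^2 .$$
The Gram determinant of the $v_t$ is at least $\rho^{2s}$, so
$$\int e^{-\varphi}\le\pi^{D/2}(\eta/\rho)^sH^{D-s}.$$
On the unit cube centred at a qualifying $T$, the mean of $\varphi$ is at most $D+s/12+D\le3D$. By Jensen's inequality, that cube contributes at least $e^{-3D}$ to the integral. The cubes have disjoint interiors, and $e^3\sqrt\pi<36$. ∎

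Let $N\ge2$ be even, let $G$ be a positive integer, and put $\kappa=(36/\sqrt G)^N$. Apply the lemma to $N/2$ orthonormal vectors perpendicular to a given subspace. This yields:

**(∗)** For any subspace of $\mathbb R^N$ of dimension at most $N/2$, at most a fraction $\kappa$ of $[G]^N$ lies within distance $\sqrt N$ of it.

In a *spread tree* of depth $p$, every node at depth less than $p$ has $N/2$ ordered children. Each child is labelled by a vector of $[G]^N$ at distance at least $\sqrt N$ from the span of its earlier siblings. A *path* is the sequence of labels from the root to a leaf.

**Lemma C.3.**

1. *Every subset of $([G]^N)^p$ of density greater than $p\kappa$ contains all paths of some spread tree of depth $p$.*
2. *List the paths of a spread tree of depth $d$ lexicographically. The tensors $x_1\otimes\dots\otimes x_d$ satisfy the hypotheses of Lemma C.2 with $\eta=(G\sqrt N)^d$ and $\rho=N^{d/2}$.*

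*Proof.* The first claim is trivial for $p=0$. For $p\ge1$, the vectors $x_1$ whose slice has density greater than $(p-1)\kappa$ form a set of density greater than $\kappa$. By (∗), we can choose the children of the root greedily from this set. Then apply induction to their slices.

For the second claim, the norm bound is immediate. Given a path, let $u_j$ be the unit vector along the component of $x_j$ orthogonal to its earlier siblings. The unit tensor $u_1\otimes\dots\otimes u_d$ has inner product at least $N^{d/2}$ with the tensor of this path. It is orthogonal to the tensor of every earlier path, since such a path branches off at an earlier sibling. ∎

*Proof of Theorem 4.2.* Set
$$G=(576\,d\,\Lambda^{2d})^2,\qquad H=8G^d(72G)^{2^d}.$$
Let $N$ be the largest even integer with $\epsilon HN^{d/2}\le1$. We prove the bound $\Omega(\epsilon^{-2}/(wH^2))$, which suffices because $H$ is polynomial in $\Lambda$. If $N=0$ this bound is trivial, so assume $N\ge2$. Put
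$$D=N^d=\Omega(\epsilon^{-2}/H^2),\qquad s=D/2^d,\qquad \eta=(G\sqrt N)^d .$$
The choice of $G$ gives $\kappa\le\Lambda^{-2dN}/(16d)$.

*The input.* Let $R_0$ have $d$ attributes, shared with the distinct relations $R_1,\dots,R_d$. Fix all other attributes to zero, and put a single tuple of frequency one in each remaining relation. Load a uniform tensor $T\in[H]^D$ into $R_0$.

Each round draws a fresh uniform $x=(x_1,\dots,x_d)\in([G]^N)^d$ and writes $x_j$ into $R_j$, so $K=dN$. At the inference,
$$y=\langle T,x_1\otimes\dots\otimes x_d\rangle,\qquad \epsilon\|F\|\le\epsilon H\sqrt D\,\eta\le\eta .$$

Call a run of the cheap round *successful* if its output is within $\eta$ of $y$ and its first $K+1$ operations probe at most $12t_*$ cells. By Markov's inequality, this has probability at least $2/3-1/6=1/2$. Fix the seed and the inputs of the earlier rounds so that the probability over $(T,x)$ is still at least $1/2$. Then at least a third of all $T$ are *good*, meaning that the run succeeds for at least a quarter of all $x$.

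*Describing a good table.* Fix a good $T$. Classify the inputs $x$ by the set $Z$ of cells probed in the first $K+1$ operations. There are at most $\Lambda^{2dN}$ classes.

For a prefix $x'=(x_1,\dots,x_{d-1})$, let $c_Z(x')$ be the fraction of $x_d$ for which $(x',x_d)$ is in class $Z$. Let $g_Z(x')$ be the fraction for which it is in class $Z$ and successful. Then
$$\sum_Z\mathbb E_{x'}\big[g_Z(x')-c_Z(x')/8\big]\ge\tfrac14-\tfrac18=\tfrac18 .$$
Some $Z$ therefore contributes at least $\Lambda^{-2dN}/8\ge2d\kappa$. This class contains a successful run, so $|Z|\le12t_*$. Since $g_Z\le1$, the prefixes satisfying
$$g_Z(x')-c_Z(x')/8\ge d\kappa\tag{4}$$
have density at least $d\kappa$. By Lemma C.3, they contain the paths of a spread tree of depth $d-1$.

The *description* of $T$ consists of this tree, the set $Z$, and the contents of $Z$ at the start of the round. The tree has at most $N^{d-1}$ labels, so there are at most $2^{24wt_*+1}G^D$ descriptions.

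A description determines which inputs $x$ are in class $Z$, and the output $f(x)$ on each of them. Indeed, one can simulate the operations, stop if a probe leaves $Z$, and otherwise check that all of $Z$ was probed.

*Few tables share a description.* Fix a description that occurs. Below each leaf $x'$ of its tree, draw $N/2$ children independently and uniformly from the vectors $x_d$ for which $(x',x_d)$ is in class $Z$. This experiment depends only on the description.

Say that a table $T'$ is *caught* if the extended tree is spread and
$$|\langle T',x_1\otimes\dots\otimes x_d\rangle-f(x)|\le\eta$$
on all $s$ of its paths. By Lemmas C.2 and C.3, each outcome catches at most a fraction $36^D(G^d/H)^s$ of all tables.

Now let $T$ be any good table with this description. Condition on the earlier draws. By (∗) and (4), the next child is both successful for $T$ and at distance at least $\sqrt N$ from the span of its earlier siblings with probability at least
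$$\frac{g_Z(x')-\kappa}{c_Z(x')}\ge\frac18.$$
So $T$ is caught with probability at least $8^{-s}$. The fraction of tables that are good and have this description is therefore at most
$$8^s\,36^D\,(G^d/H)^s=(2G)^{-D}.$$

Summing over descriptions gives $1/3\le2^{24wt_*+1-D}$, and hence $t_*\ge(D-3)/(24w)$. Since $D\ge4$, $t_*=2dNt_{\rm up}+t_{\rm inf}$ and $N\le\epsilon^{-2/d}$, the theorem follows. ∎
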